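# How close does q-LRU get to LFU? A sharp worst-case rate under IRM traffic, without Che's approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The q-LRU policy is LRU in which a missing content is admitted only with probability $q$. Martina, Garetto and Leonardi showed, within Che's approximation, that it tends to the static LFU placement as $q\to0$. We study the actual cache, of size $C$, in steady state. Under the Independent Reference Model (IRM), the largest loss of hit probability with respect to LFU, over all finite catalogues and popularity laws, is
$$\frac{w+o(1)}{\ln\min\{C,1/q\}}\qquad\text{as }\min\{C,1/q\}\to\infty,$$
where $w=0.2784\ldots$ solves $we^w=1/e$. No relation between $q$ and $C$ is needed. For renewal traffic obtained by rescaling one continuous inter-request distribution, the worst-case loss vanishes in the same limit if and only if that distribution has bounded support or a rapidly varying tail.

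## I. Introduction and paper contributions

A cache that stores every requested content wastes space on contents that will not be requested again soon. Probabilistic insertion is a cheap remedy, since it needs no counters and no popularity estimates. Its standard justification is Theorem 4.1 of Martina, Garetto and Leonardi [1]: as $q\to0$, a q-LRU cache ends up holding the $C$ most popular contents. Several later policies rest on the same limit [2]–[4].

That theorem concerns the equations of Che's approximation [5], in which the eviction time is a constant. It fixes the catalogue and states no rate of convergence. Moreover, under IRM the approximate eviction time diverges as $q\to0$, whereas the ages of the contents in a fixed catalogue do not. The theorem therefore leaves open how close the actual cache gets to LFU.

We answer this question with no approximation. Our contributions are the following.

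i) Under IRM, q-LRU approaches LFU in hit probability as $\min\{C,1/q\}\to\infty$, uniformly over catalogues and popularity laws. We find the exact worst-case rate, including its constant (Theorem 4.1).

ii) For renewal traffic from one continuous scale family, the tail condition of [1] is both sufficient and necessary for this uniform convergence (Theorem 4.2).

iii) Under IRM the growth of $C$ cannot be dispensed with: at fixed $C$, the loss stays bounded away from zero as $q\to0$ whenever the LFU placement is unique (Proposition 1).

## II. System assumptions

### A. Popularity law

The catalogue has $M>C$ contents, with arbitrary popularities $p_1\ge\dots\ge p_M>0$ summing to one. For a set $S$ of contents we write $p(S)=\sum_{m\in S}p_m$.

### B. Traffic model

Requests for different contents form independent stationary renewal processes. The inter-request time of content $m$ has cdf $F(p_mt)$, where $F$ is a continuous cdf on $(0,\infty)$ with mean one. Content $m$ thus has rate $p_m$, and the total rate is one. IRM is the case $F(x)=1-e^{-x}$. We set
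$$\bar F=1-F,\qquad G(x)=\int_x^\infty\bar F(y)\,dy,\qquad x_F=\sup\{x:\bar F(x)>0\}.$$
The *age* of a content is the time since its last request. The stationary age of $m$ exceeds $t$ with probability $G(p_mt)$.

### C. Policies

- **LFU** permanently stores $S^*=\{1,\dots,C\}$.
- **q-LRU** keeps a list of $C$ contents ordered by age. Every request is independently *marked* with probability $q$. A hit moves the content to the top. A marked miss inserts the content at the top and evicts the oldest one. An unmarked miss changes nothing.

A run of consecutive marked requests involving $C$ distinct contents determines the list, and such runs almost surely occur arbitrarily far in the past. Hence there is a unique stationary regime, in which the cached set $S_t$ is a function of past requests and marks. With $p_{\rm hit}$ its hit probability, we define
$$\Delta=p(S^*)-p_{\rm hit},\qquad L=\ln\min\{C,1/q\}.$$

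## III. The Che approximation

Che's approximation evicts a content when its age reaches a constant $T_C$, chosen so that the mean occupancy is $C$. For q-LRU under IRM it gives [1]
$$p_{\rm hit}(m)\approx\frac{q(e^{p_mT_C}-1)}{1+q(e^{p_mT_C}-1)}.\tag{1}$$
In [1] it is shown that (1) tends to LFU as $q\to0$. The same is shown for its renewal analogue, provided that the inter-request tail of each content is asymptotically negligible compared with that of every less popular one.

The following heuristic explains our result and is not used in the proofs. For small $q$, (1) is a logistic function of $p_m$, centred at $\theta=\ln(1/q)/T_C$, with relative width $1/\ln(1/q)$. In the actual cache, however, the largest age among $C$ contents of popularity near $\theta$ is only about $(\ln C)/\theta$. The eviction age should then be about $L/\theta$, and the relative width $1/L$. A content at relative distance $u/L$ from the centre is misplaced with probability $1/(1+e^u)$. This points to the constant
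$$w=\max_{u>0}\frac{u}{1+e^u}=0.2784\ldots\tag{2}$$
Differentiation shows that the maximum is attained at $u=1+w$, and that $we^w=1/e$.

## IV. Results for the actual cache

### A. q-LRU under IRM

**Theorem 4.1.** *Under IRM, as $L\to\infty$,*
$$\sup_{M,\,p}\Delta=\frac{w+o(1)}{L}.$$
*This value is attained asymptotically by the law with $M=2C$ and*
$$p_m=\frac1{2C}\Big(1+\frac{1+w}{L}\Big)\ \ (m\le C),\qquad p_m=\frac1{2C}\Big(1-\frac{1+w}{L}\Big)\ \ (m>C).\tag{3}$$

The proof is in Appendix A. We show that the eviction intensities of the relevant contents are governed by one common random delay. Balance equations then confine the loss to contents within relative distance $O(1/L)$ of a threshold. Among these contents the fluctuations of the delay cancel, and their occupancy converges to a logistic profile.

### B. q-LRU under renewal traffic

**Theorem 4.2.** *Fix $F$ as in Sec. II-B. Then $\sup_{M,p}|\Delta|\to0$ as $L\to\infty$ if and only if*
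$$\lim_{x\uparrow x_F}\frac{\bar F(\gamma x)}{\bar F(x)}=0\qquad\text{for every }\gamma>1.\tag{4}$$

Sufficiency is proved in Appendix B and necessity in Appendix C.

**Remark.** Condition (4) is automatic for bounded support, and otherwise says that $\bar F$ is rapidly varying [13]. It is the condition of [1], imposed on all pairs of rates in a scale family. Hyper-exponential, gamma, Weibull and log-normal laws satisfy it. Pareto laws do not, in agreement with the numerical experiment in [1].

### C. Fixed cache size

**Proposition 1.** *Consider IRM traffic and a fixed $C$.*

*(a) For every popularity law with $p_C>p_{C+1}$, we have $\liminf_{q\to0}\Delta>0$.*

*(b) For every $\eta\in(0,1)$ there is a popularity law with $\limsup_{q\to0}p_{\rm hit}/p(S^*)\le2\eta$.*

The proof is in Appendix C. By (a), the limit $q\to0$ alone does not yield LFU. By (b), uniform convergence holds for the difference of the hit probabilities but not for their ratio.

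### D. Insights

Under IRM, the choice $q=C^{-\beta}$ with fixed $\beta>0$ has worst-case loss $(w+o(1))/(\min\{\beta,1\}\ln C)$. Lowering $q$ below $1/C$ therefore slows down insertions without improving the leading term of the guarantee.

For $q\le1/C$ the law (3) does not depend on $q$. On this law, (1) predicts a vanishing loss as $q\to0$, while the true loss remains about $w/\ln C$ for large $C$. In this limit the error of Che's approximation can thus be of order $1/\ln C$.

## V. Related work

The closest work is [1], whose Theorem 4.1 we strengthen for the traffic of Sec. II-B. Neglia, Carra and Michiardi [2] extended the small-$q$ optimality to linear utilities, and [3], [4] obtained local optimality for overlapping caches. All these results assume the characteristic time approximation. The separation between fast hits and slow insertions, which we also exploit, is pointed out in [4].

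For plain LRU the approximation goes back to Fagin [6] and Che et al. [5]. It was analysed by Fricker, Robert and Roberts [7], and by Jiang, Nain and Towsley [8], who obtain an error $O(\sqrt{\ln C/C})$ under regularity assumptions. Our delay $D_m$ below is the q-LRU version of the per-content eviction time of [5], [7]. Gast and Van Houdt [9] prove transient fluid limits for LRU(m) and h-LRU. Jelenković and Radovanović [10] prove near-optimality of a different admission rule for Zipf exponents above one. None of these papers bounds the distance between q-LRU and LFU, and we know of no earlier sharp bound on it.

We use standard tools from weak convergence [11] and from renewal theory [12].

## VI. Conclusions

Under IRM, the actual q-LRU cache approaches LFU at the worst-case rate $w/\ln\min\{C,1/q\}$. For renewal traffic from one continuous scale family, uniform convergence is equivalent to (4). Our $o(1)$ term comes from compactness and is not explicit. We have not treated rates under renewal traffic, inter-request laws of different shapes, or the k-LRU policy of [1].

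## APPENDIX

The *rate* of a class of events is their expected number per unit time. At an insertion or eviction, state variables are evaluated just before the event. Put
$$X(s)=\#\{m\in S:p_m\le s\},\quad Y(s)=\#\{m\notin S:p_m>s\},\quad N(s)=\#\{m:p_m>s\}.$$
Then $N(s)\le1/s$ and
$$Y(s)=X(s)+N(s)-C.\tag{5}$$
For a threshold $\theta>0$, let
$$\Gamma(S)=\sum_{m\notin S}(p_m-\theta)^++\sum_{m\in S}(\theta-p_m)^+.$$
The sum $\Gamma(S)+p(S)$ is the same for all sets of size $C$, so
$$p(S^*)-p(S)=\Gamma(S)-\Gamma(S^*)\le\Gamma(S).\tag{6}$$

## A. Proof of the sharp rate: IRM case

Throughout, $L$ is large. The symbol $\xi$ denotes any deterministic quantity that is $O(L^{-k})$ for every $k$, uniformly in $C,q,M,p$. Note that $C\ge e^L$ and $q\le e^{-L}$. Set
$$n=\Big\lceil\frac C{L^3}\Big\rceil,\quad\theta=\max\Big\{p_{C-n},\frac1{CL^3}\Big\},\quad\delta=L^{-1/5},\quad T_\pm=\frac{(1\pm\delta)L}{\theta}.$$
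Then $\theta\le2/C$ and $N(\theta)<C-n$, so $X(\theta)>n$ in every state. Also $\Gamma(S^*)\le\max\{n\theta,L^{-3}\}$. Since $p_{\rm hit}=\mathbb E\,p(S)$ under IRM,
$$\Delta=\mathbb E\,\Gamma(S)+O(L^{-3}).\tag{7}$$

### A.1. Ages at eviction

For $m\in S_t$, consider the modified system in which $m$ is moved to the top at time $t$ and its later requests are deleted. Let $D_m(t)$ be the time until $m$ is evicted there. It depends only on the list at time $t$ and on later requests for other contents.

In the true system, let $t+D(t)$ be the first insertion just before which every cached content has been requested after $t$.

**Lemma 1.** *Let $s\in\{\theta/2,\theta\}$ and $T=(1-\delta)L/s$. Given any state at time $t$ with $X(s)>n$, each of the events $\{D(t)\le T\}$ and $\{D_m(t)\le T\}$ has probability at most $q\xi$.*

*Proof.* Choose $n$ cached contents other than $m$ with popularity at most $s$. Let $R$ count those not requested in $(t,t+T]$. It dominates a binomial variable with mean
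$$\bar R=ne^{-(1-\delta)L}\ge\max\{1,qC\}\,e^{\delta L}/L^3.$$
Let $I$ count the marked requests in $(t,t+T]$ for contents outside $S_t$. It is Poisson and independent of $R$, with mean at most $qT\le2qCL^4=o(\bar R)$.

On either event, at least one insertion has occurred, and the $R$ contents have been replaced by contents outside $S_t$. Hence $I\ge\max\{R,1\}$. A Poisson variable satisfies $\mathbb P(I\ge k)\le\mathbb E[I]\,\mathbb P(I\ge k-1)$ for $k\ge1$. With Chernoff bounds, the probability is therefore at most
$$\mathbb P(I\ge1)\,\mathbb P(R<\bar R/2)+\mathbb P(I\ge\bar R/2)\le2qTe^{-\bar R/8}.$$
This is $q\xi$, because $T\le2L^7e^L\bar R$ and $\bar R\ge e^{\delta L}/L^3$. ∎

Let $\mathcal W=\{m:\theta/2<p_m\le2\theta\}$. An eviction is *regular* if the evicted content is in $\mathcal W$, its age is in $[T_-,T_+]$, and its last request was a hit.

**Lemma 2.** *Non-regular evictions of contents with $p_m\ge(1-\delta/2)\theta$ have rate at most $q\xi$. Moreover, $\sum_{p_m>2\theta}p_m\mathbb P(m\notin S)\le\xi$.*

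*Proof.* Charge each eviction to the last request for the evicted content. Requests have rate one, so by Lemma 1 the evictions at age below $T_-$ have rate at most $q\xi$.

Next, for $s\ge\theta/2$, consider evictions at age at least $T$ of contents with $p_m\ge s$. Each follows a request that starts a gap of length at least $T$, so their rate is at most $e^{-sT}$. Each also occurs at a marked request. By PASTA, such a request sees on average at most $e^{-sT}/s$ of these contents with age at least $T$. The rate is thus at most
$$e^{-sT}\min\{1,q/s\}\le2qL^3e^{L-sT}.$$
This is $q\xi$ both for $(s,T)=((1-\delta/2)\theta,T_+)$ and for $(s,T)=(2\theta,T_-)$.

Finally, evictions from $\mathcal W$ at age at least $T_-$ whose last request was an insertion have rate at most $qe^{-\theta T_-/2}$. This proves the first claim.

The second claim follows because the eviction rate of $m$ equals its insertion rate $qp_m\mathbb P(m\notin S)$. ∎

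### A.2. Eviction intensities

For $m\in\mathcal W$ define
$$\rho_m(s)=\mathbb 1\{m\in S_s\}\,p_me^{-p_mD(s)}\,\mathbb 1\{T_-\le D(s)\le T_+\}.$$

**Lemma 3.** *Fix $K,t>0$ and put $\tau=t/(q\theta)$. Let the functions $\psi_m(S)$ be bounded in absolute value by $K$, and change by at most $K\theta$ when one content of $S$ is replaced. Let $\phi$, with $|\phi|\le1$, depend on the history up to time $0$. Then*
$$\theta\left|\mathbb E\left[\phi\sum_{(s,m)}\psi_m(S_{s-})-\phi\int_0^\tau\sum_{m\in\mathcal W}\psi_m(S_s)\rho_m(s)\,ds\right]\right|\le\xi,$$
*where the first sum is over regular evictions, of content $m$ at time $s\in(0,\tau]$.*

*Proof.* First move each regular eviction back to the last hit of its content, and evaluate $\psi_m$ there. On average, at most $2qT_+$ evictions cross an endpoint of $(0,\tau]$. For an eviction at time $s$, the weight changes by at most $K\theta$ times the number of marked requests in $[s-T_+,s)$. The expected total change is at most $K\theta\cdot q\tau\cdot qT_+$. After multiplication by $\theta$, both errors are $O(\theta qT_+)=O(qL)$.

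A hit for $m\in\mathcal W$ at time $s$ is the last hit before a regular eviction exactly when $D_m(s)\in[T_-,T_+]$ and $m$ has no request in $(s,s+D_m(s)]$. By the Markov property and the Poisson compensation formula, the moved sum, multiplied by $\phi$, has expectation
$$\mathbb E\Big[\phi\int_0^\tau\sum_m\psi_m(S_s)\tilde\rho_m(s)\,ds\Big],$$
where $\tilde\rho_m$ is $\rho_m$ with $D_m$ in place of $D$.

It remains to compare the two delays. Let $m\in S_s$ and $d=\min\{D(s),D_m(s)\}$, and suppose that the true system does not evict $m$ in $(s,s+d]$. The true and modified systems then hold the same set before $s+d$, and both insert a content at $s+d$. Just before this insertion, all cached contents other than $m$ have been requested after $s$. So the modified system evicts $m$, and $D_m(s)=d$. In the true system $m$ is not the oldest, so it too has been requested after $s$, and $D(s)=d$.

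Consequently $\rho_m(s)\ne\tilde\rho_m(s)$ only if $m$ is evicted in $(s,s+T_+]$. On average there are at most $qT_+$ such contents, and each difference is at most $2\theta e^{-\theta T_-/2}$. The last error is therefore at most
$$K\theta\tau\cdot qT_+\cdot2\theta e^{-\theta T_-/2}=O\big(Le^{-(1-\delta)L/2}\big).\qquad∎$$

With $\phi=1$ and $t=1$, the lemma says that the $\psi$-weighted rate of regular evictions is $\mathbb E\sum_m\psi_m\rho_m$, up to $q\xi$. Since evictions have rate at most $q$,
$$\mathbb E\sum_m\rho_m\le q(1+\xi).\tag{8}$$

**Lemma 4.** *Let $(1-\delta/2)\theta\le a<b\le2\theta$ and $r\ge2n$. Evictions of contents with $p_m>b$ from states with $X(a)\ge r$ have rate at most*
$$q\,\frac{4e^{-(b-a)T_-}+\xi}{\theta r}.$$

*Proof.* Give each eviction of a content with $p_m>b$ the weight $\theta(X(a)-n)^+\le2$. By Lemmas 2 and 3, the weighted rate is at most
$$\mathbb E\big[\theta(X(a)-n)^+e^{-bD};\ T_-\le D\le T_+\big]+q\xi.$$
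States with $X(\theta/2)>n$ contribute $q\xi$ by Lemma 1, since $T_+\le2(1-\delta)L/\theta$.

In the other states, $(X(a)-n)^+$ is at most the number of cached contents with $\theta/2<p_m\le a$. When $T_-\le D\le T_+$, each of them satisfies $\theta e^{-bD}\le2e^{-(b-a)T_-}\rho_m$. By (8), the weighted rate is at most $q(2e^{-(b-a)T_-}+\xi)$. The evictions in the statement have weight at least $\theta r/2$. ∎

### A.3. Contents far from the threshold

**Lemma 5.** *There is an absolute constant $K$ such that, for $2\le u\le\delta L/2$,*
$$\theta\,\mathbb EX\big(\theta(1-u/L)\big)+\theta\,\mathbb EY\big(\theta(1+u/L)\big)\le Ku^{-3/2}.$$

*Proof.* Put $r=\lceil u^{-2}/\theta\rceil$. Then $r\ge2n$ and $u^{-2}\le\theta r\le2u^{-2}$.

Consider a band $(a,b]$ as in Lemma 4, of width at least $\theta u^{1/10}/(2L)$. It holds $B=N(a)-N(b)$ contents. Call a content *low* if $p_m\le a$ and *high* if $p_m>b$. An eviction is *bad* if it removes a high content while $X(a)\ge r$. By Lemma 4, bad evictions have rate at most $q\beta$, with $\beta=O(u^{-4})$. We claim that
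$$b\,\mathbb E[Y(b);\,X(b)>B+r]\le\beta,\tag{9}$$
$$b\,\mathbb E[Y(b);\,X(a)>r]\le bB+\beta.\tag{10}$$
High contents are inserted with intensity at least $qbY(b)$. Each inequality then follows by equating the stationary rates of increase and decrease of a function of the state.

For (9), use $(X(b)-B-r)^+$. It increases, by one, only at a bad eviction caused by inserting a content that is not high. When $X(b)>B+r$, a high insertion either decreases it by one or causes a bad eviction.

For (10), use $X(b)-\min\{X(a),r\}$. It increases, by one, only at an insertion from the band or at a bad eviction caused by a low insertion. Insertions from the band have rate at most $qbB$. When $X(a)>r$, a high insertion either decreases it by one or causes a bad eviction.

*Popular contents.* Let $s_1=\theta(1+u/(2L))$ and $s_2=\theta(1+u/L)$. If $N(s_1)\le C-r$, then $X(s_1)\ge r$ always. Every high eviction for the band $(s_1,s_2]$ is then bad, and so $\theta\,\mathbb EY(s_2)\le\beta$.

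Otherwise the band $(\theta,s_1]$ has $B<r$. By (5), $Y(s_2)\le Y(s_1)\le X(s_1)$. Thus (9) gives $\theta\,\mathbb EY(s_2)\le2\theta r+\beta$.

*Unpopular contents.* If $\theta=1/(CL^3)$, then $\theta X\le L^{-3}$ and we are done. Otherwise $N(s)\ge C-n$ for $s<\theta$. For $\theta/2\le s<\theta$, the function $h(s)=N(s)-C+r$ then lies in $[r/2,\,2/\theta+r]$, so any two of its values have ratio at most $6u^2$.

Divide $(\theta(1-u/L),\,\theta(1-u/(2L))]$ into $k=\lfloor u^{9/10}\rfloor$ equal bands. One of them satisfies $h(a)\le(1+\eta)h(b)$, where
$$\eta=(6u^2)^{1/k}-1=O(u^{-4/5}).$$
For this band, $B\le\eta h(b)$ and $\theta B\le3\eta$.

If $X(a)>r$, then $Y(b)\ge h(b)$ by (5). So (10) gives $\mathbb P(X(a)>r)\le\eta+4u^2\beta$. If $X(b)>B+r$, then $Y(b)\ge X(b)-n\ge X(b)/2$. So (9) gives $\theta\,\mathbb E[X(b);X(b)>B+r]\le4\beta$. Finally,
$$X(a)\le r+B\,\mathbb 1\{X(a)>r\}+X(b)\,\mathbb 1\{X(b)>B+r\}.$$
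Hence $\theta\,\mathbb EX(a)\le2u^{-2}+3\eta(\eta+4u^2\beta)+4\beta=O(u^{-8/5})$. Since $X(\theta(1-u/L))\le X(a)$, the lemma follows. ∎

Write $u_m=L(p_m/\theta-1)$. Then $L\Gamma(S)$ is the sum of $\theta|u_m|$ over absent contents with $u_m>0$ and cached contents with $u_m<0$.

Fix $U\ge2$. We integrate Lemma 5 up to $\delta L/2$, use monotonicity from there to $L$, and apply Lemma 2 to contents with $u_m>L$. The contribution to $L\,\mathbb E\Gamma$ of contents with $|u_m|>U$ is then
$$O(U^{-1/2})+O\big(L(\delta L)^{-3/2}\big)+\xi=O(U^{-1/2})+o(1).\tag{11}$$

### A.4. Contents near the threshold

Take any sequence of systems with $L\to\infty$. We show that $L\Delta$ converges along a subsequence to a limit that is at most $w$. Define the following measures on $\mathbb R$, where $\boldsymbol\delta_u$ is the unit mass at $u$:
$$\nu^L=\theta\sum_m\boldsymbol\delta_{u_m},\qquad\mu^L_t=\theta\sum_{m\in S_{t/(q\theta)}}\boldsymbol\delta_{u_m}.$$
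Since $\nu^L[-U,U]\le(1-U/L)^{-1}$, we may assume that $\nu^L\to\nu$ vaguely, with $\nu(\mathbb R)\le1$.

The number of marked requests in $(0,t/(q\theta)]$, multiplied by $\theta$, converges to $t$ locally uniformly and in $L^2$. Each such request changes $\mu^L(f)$ by at most $2\theta\|f\|_\infty$. Together with $\mu^L_t\le\nu^L$, this gives tightness for the vague topology. Along a subsequence, $\mu^L$ converges in law to a stationary process $\mu_t\le\nu$, whose paths are Lipschitz in total variation. By (7) and (11),
$$L\Delta\to\mathbb E\Big[\int u^+\,d(\nu-\mu_0)+\int u^-\,d\mu_0\Big].\tag{12}$$

*Step 1: the total mass is deterministic.* Let $\theta_\pm=\theta(1\pm U/L)$ and $\kappa^L_U=\theta(C-N(\theta_+))$. By (5),
$$\mu^L_t(-U,U]=\kappa^L_U+\theta Y(\theta_+)-\theta X(\theta_-).$$
The last two terms have mean $O(U^{-3/2})$ by Lemma 5. The definition of $\theta$ gives
$$\nu^L(0,U]\le\kappa^L_U\le\nu^L[0,U]+O(L^{-3}).$$
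Let $L\to\infty$ along a diagonal subsequence, and then let $U\to\infty$ through values with $\nu\{\pm U\}=0$. Using path continuity, we find a constant $\kappa$ such that, almost surely,
$$\mu_t(\mathbb R)=\kappa\ \text{ for all }t,\qquad\nu(0,\infty)\le\kappa\le\nu[0,\infty).\tag{13}$$
If $\kappa=0$ or $\kappa=\nu(\mathbb R)$, then (13) makes the limit (12) zero. We assume from now on that $0<\kappa<\nu(\mathbb R)$.

*Step 2: the limiting dynamics.* Let $f\in C_c(\mathbb R)$. Consider the sum of $\theta f(u_m)$ over insertions up to time $t/(q\theta)$. It differs from its compensator by a martingale of variance $O(\theta)$, and $p_m/\theta\to1$ uniformly for $u_m$ in the support of $f$. So this sum converges, jointly with $\mu^L$, to $\int_0^t(\nu-\mu_s)(f)\,ds$. The corresponding sum over evictions therefore converges to
$$\mathcal E_t(f)=\mu_0(f)-\mu_t(f)+\int_0^t(\nu-\mu_s)(f)\,ds.\tag{14}$$
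By Lemma 2, only regular evictions contribute to this limit.

Write $\hat f(u)=e^{-u}f(u)$. For $f,g\in C_c(\mathbb R)$, apply Lemma 3 with
$$\psi_m(S)=f(u_m)\,\mu^L(\hat g)-g(u_m)\,\mu^L(\hat f).$$
For cached $m$, bounded $u_m$ and $D\in[T_-,T_+]$, we have
$$\rho_m=\theta e^{-u_m}e^{-\theta D}\,(1+O(\delta)).$$
The factor $e^{-\theta D}$ is common to all contents, and $\sum_{m\in S}\psi_m\,\theta e^{-u_m}=0$. It follows that $|\sum_m\psi_m\rho_m|\le O(\delta)\sum_m\rho_m$. By (8), the integral in Lemma 3, multiplied by $\theta$, tends to zero in mean.

Now let $\phi$ be a bounded continuous function of finitely many past values of $\mu^L$, and use stationarity to shift the time origin. Passing to the limit in Lemma 3 shows that
$$J_t=\int_0^t\mu_s(\hat g)\,d\mathcal E_s(f)-\int_0^t\mu_s(\hat f)\,d\mathcal E_s(g)$$
is a martingale. The passage is justified because integrands and integrators converge jointly and locally uniformly to continuous limits. Moreover, the variations of the integrators are bounded by a multiple of the scaled number of marks, which is uniformly integrable.

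A Lipschitz martingale is constant, so $J\equiv0$. Thus, almost surely, for all $f,g$ in a countable dense family and for almost every $t$,
$$\mu_t(\hat g)\,\dot{\mathcal E}_t(f)=\mu_t(\hat f)\,\dot{\mathcal E}_t(g).$$
Since $\kappa>0$, near each time we can choose $g\ge0$ with $\mu_t(\hat g)$ bounded away from zero. Hence $\dot{\mathcal E}_t(f)=z(t)\mu_t(\hat f)$ for a locally bounded, possibly random, function $z\ge0$.

On each compact set of values of $u$, (14) is now a linear differential equation with locally bounded coefficients. Its unique solution is $\mu_t=x(\cdot,t)\nu$, where
$$\partial_tx(u,t)=1-x(u,t)-z(t)e^{-u}x(u,t).\tag{15}$$

*Step 3: the profile is logistic.* Choose $c\in\mathbb R$ so that $x^*(u)=1/(1+e^{c-u})$ satisfies $\int x^*d\nu=\kappa$. By (15), the difference $y=x-x^*$ obeys
$$\partial_ty=-(1+ze^{-u})\,y+(e^c-z)e^{-u}x^*,\qquad 0\le e^{-u}x^*\le e^{-c}.$$
By (13), the Lipschitz function $V(t)=\int y^+d\nu$ also equals $\int y^-d\nu$. These two expressions give, for almost every $t$,
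$$V'\le-V+e^{-c}(e^c-z)^+\qquad\text{and}\qquad V'\le-V+e^{-c}(z-e^c)^+.$$
One of the two last terms is zero. Hence $V'\le-V$ and $V(t)\le e^{-t}$. The law of $V(t)$ does not depend on $t$, so $V=0$ and $\mu_t=x^*\nu$.

### A.5. The constant

Let $x^0(u)=1$ for $u>0$ and $x^0(u)=0$ for $u<0$. By (13), we can choose $x^0(0)\in[0,1]$ so that $\int x^0d\nu=\kappa$. The limit (12) is then
$$\int u\,(x^0-x^*)\,d\nu=\int(u-c)(x^0-x^*)\,d\nu\le\int\frac{|u-c|}{1+e^{|u-c|}}\,d\nu\le w.$$
The sequence of systems was arbitrary, so the upper bound is proved.

For the law (3), put $v=1+w$. Then $\theta=p_1$, $\nu=\frac12\boldsymbol\delta_0+\frac12\boldsymbol\delta_{-2v}$ and $\kappa=\frac12$. Hence $c=-v$, and every subsequential limit of $L\Delta$ equals $v/(1+e^v)=w$. This proves Theorem 4.1. ∎

## B. Proof of q-LRU → LFU: renewal case

Let $\mathbb E^m$ denote Palm expectation at requests for $m$. Let $\mathcal U$ be the renewal measure of $F$, including the atom at zero. The next lemma does not need (4).

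**Lemma 6.** *Let $\phi_t\in[0,1]$ be piecewise constant and jointly stationary with the requests, with expected variation at most $vp_m$ per unit time. Then $|\mathbb E^m\phi_{0-}-\mathbb E\phi_0|\le\omega(v)$, where $\omega$ depends only on $F$ and $\omega(v)\to0$ as $v\to0$.*

*Proof.* Let $Z$ count the requests for $m$ in $(0,k/p_m]$, and let $A\le1$ be the supremum of $|\phi_s-\phi_0|$ on this interval. The sum of $\phi_{s-}$ over these requests has mean $k\,\mathbb E^m\phi_{0-}$. It differs from $k\phi_0$ by at most $2|Z-k|+kA$.

The quantity to be bounded is thus at most $2\mathbb E|Z/k-1|+vk$. Take $k=v^{-1/2}$ and apply the renewal law of large numbers in $L^1$. ∎

Applied to $\phi=\mathbb 1\{m\in S\}$ with $v=2q$, the lemma gives
$$|p_{\rm hit}-\mathbb E\,p(S)|\le\omega(2q).\tag{16}$$

Now assume (4). For every $\gamma>1$, as $x\uparrow x_F$,
$$G(\gamma x)=o(G(x)),\qquad G(x)=o(G(x/\gamma)).\tag{17}$$
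This is immediate for bounded support. Otherwise it follows from $G(\gamma x)=\gamma\int_x^\infty\bar F(\gamma y)\,dy$.

**Lemma 7.** *Let $Q(x,y)$ be the probability that a renewal process with law $F$, started with a point at $0$, has no point in $[y-x,y]$. For each $\gamma>1$ there are $c,K_1>0$ such that $Q(x,y)\ge c\,G(\gamma x)$ whenever $y\ge K_1x>0$.*

*Proof.* First fix $x_0<x_F$ and let $x\le x_0$. By the key renewal theorem, $Q(x,y)\ge Q(x_0,y)\ge G(x_0)/2$ for all $y$ above some $y_0$. For $K_1x\le y\le y_0$, we have $1-Q(x,y)\le\mathcal U[y-x,y]\le1/2$ if $K_1$ is large, because $\mathcal U$ is finite and atomless on $(0,y_0]$. With $x_0=x_F/\gamma$, this settles the case of bounded support.

For unbounded support it remains to treat large $x$, with $y\ge3x$. By Blackwell's theorem, $\mathcal U[s,s+1)\ge1/2$ for all large $s$. Therefore
$$Q(x,y)=\int_{[0,y-x)}\bar F(y-s)\,\mathcal U(ds)\ge\frac12\sum_{k=1}^{\lfloor x\rfloor}\bar F(x+k)\ge\frac{G(x+1)-G(2x)}2.$$
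By (17), this is at least $G(\gamma x)/4$ for large $x$. ∎

**Lemma 8.** *Fix $\varepsilon\in(0,1)$ and $\gamma>1$. Evictions of contents with $p_m>\gamma^5a$ from states with $X(a)\ge\varepsilon C$ have rate $o(q)$ as $L\to\infty$, uniformly in $M$, $p$ and $a\in[\varepsilon/(2C),2/C]$.*

*Proof.* Let $x$ solve $G(x)=a+qx$, and put $T=x/(\gamma^3a)$. Then $x\to x_F$ and $T\to\infty$. By (17),
$$1+qT\le G(x)/a=o\big(C\,G(x/\gamma)\big).\tag{18}$$
In particular $qT=o(C)$.

*Evictions at age above $T$.* We count as in Lemma 2. By independence, a request for one content sees the stationary ages of the others. The rate is thus at most
$$\min\{\bar F(\gamma^2x),\ qG(\gamma^2x)/a\}.$$
Since $\bar F(\gamma^2x)\le G(\gamma x)/((\gamma^2-\gamma)x)$, this is $O\big(qG(\gamma x)/(a+qx)\big)=o(q)$.

*Evictions at age at most $T$.* Put $\tau=(\gamma-1)T$ and $K_0=\gamma K_1$, and fix a large $K>2K_0$. We use the following notation:

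- $\mathcal P$ is the set of contents with $p_m\le a$ that are cached at time $-KT$;
- $R$ is the number of members of $\mathcal P$ with no request in $[-T,\tau]$;
- $I$ is the number of marked requests in $(-KT,\tau]$;
- $Z$ is the number of all requests in $(0,\tau]$.

Suppose that at time $t\in(0,\tau]$ a content of age at most $T$ is evicted while $X(a)\ge\varepsilon C$. All $R$ contents must have been evicted before $t$. Hence the event
$$\mathcal A=\{I\ge\varepsilon C/2\}\cup\{|\mathcal P|\ge\varepsilon C/2,\ I\ge R\}$$
occurs, even if $I$ counts only marks before $t$. The mark at $t$ is independent of all request times and of earlier marks. So the expected number of these evictions is at most $q\,\mathbb E[Z\mathbb 1_{\mathcal A}]$.

The requests for $m$ in $(0,\tau]$ have second factorial moment at most $2p_m\tau\,\mathcal U[0,p_m\tau]=O(p_m\tau(1+\tau))$. By independence, $\mathbb EZ^2=O(\tau^2)$. By Cauchy–Schwarz, the rate of these evictions is $O(q\,\mathbb P(\mathcal A)^{1/2})$, with a constant independent of $K$.

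To bound $\mathbb P(\mathcal A)$, call a member of $\mathcal P$ *late* if its first request after $-KT$ lies in $(-K_0T,\tau]$. A late content is either evicted before that request, or has a hit that ends a gap of length at least $\ell=(K-K_0)T$. Such hits have rate at most $C/\ell$, since the content occupies a slot throughout the gap. The expected number of late contents is therefore $\mathbb EI+O(C/K)$. By Markov's inequality, outside an event of probability $O(1/K)+o(1)$, at most $\varepsilon C/4$ contents are late and $I<\varepsilon C/2$.

Condition on the history up to $-KT$ and on the first request time of each content after $-KT$. By Lemma 7, the members of $\mathcal P$ that are not late contribute to $R$ independently, each with probability at least $c\,G(x/\gamma)$. If there are at least $\varepsilon C/4$ of them, $R$ dominates a binomial variable with mean at least $\bar R=c\,\varepsilon C\,G(x/\gamma)/4$.

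By (18), $\bar R\to\infty$ and $\mathbb EI=o(\bar R)$. Comparing both $R$ and $I$ with $\bar R/2$, we get $\mathbb P(\mathcal A)\le O(1/K)+o(1)$. Since $K$ is arbitrary, the lemma follows. ∎

*Proof of sufficiency in Theorem 4.2.* Fix $\varepsilon\in(0,1/4)$ and take
$$\theta=\max\{p_{\lceil(1-\varepsilon)C\rceil},\ \varepsilon/C\}\le2/C.$$
We bound the two sums in $\Gamma$.

Since $X(\theta)\ge\varepsilon C$ always, Lemma 8 shows that contents with $p_m>(1+\varepsilon)\theta$ are evicted, and hence inserted, at rate $o(q)$. By Lemma 6, these contents satisfy $\sum p_m\mathbb P(m\notin S)=o(1)$. All others have $(p_m-\theta)^+\le\varepsilon p_m$. The first sum therefore has mean at most $\varepsilon+o(1)$.

If $\theta=\varepsilon/C$, the second sum is at most $\varepsilon$. Otherwise, divide $((1-2\varepsilon)\theta,(1-\varepsilon)\theta]$ into $\lceil2/\varepsilon^2\rceil$ equal bands. Since $N(\theta/2)\le2C/\varepsilon$, some band $(a,b]$ holds at most $\varepsilon C$ contents. The ratio $b/a$ is bounded away from one in terms of $\varepsilon$. Put
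$$g(k)=\min\Big\{1,\Big(\frac k{\varepsilon C}-3\Big)^+\Big\},\qquad V=\sum_{k=1}^{X(b)}g(k).$$

The function $V$ increases, by at most one, only when a content with $p_m>b$ is evicted while $X(b)\ge2\varepsilon C$. In that case $X(a)\ge\varepsilon C$, so these evictions have rate $o(q)$ by Lemma 8. An insertion of a content with $p_m>b$ either lowers $V$ by $g(X(b))$ or causes such an eviction. By stationarity,
$$\sum_{p_m>b}p_m\,\mathbb E^m\big[\mathbb 1\{m\notin S\}\,g(X(b))\big]=o(1).$$
The process in brackets has variation rate at most $2qp_m+q/(\varepsilon C)=O(qp_m)$. Lemma 6 then gives $b\,\mathbb E[Y(b)g(X(b))]=o(1)$.

Now $N(b)\ge(1-\varepsilon)C$. So when $X(b)\ge4\varepsilon C$, we have $g(X(b))=1$ and, by (5), $Y(b)\ge X(b)/2$. Hence $\theta\,\mathbb EX(b)\le8\varepsilon+o(1)$. The second sum in $\Gamma$ is at most $\theta X(b)+2\varepsilon\theta C$, so its mean is at most $12\varepsilon+o(1)$.

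By (6) and (16), $|\Delta|\le13\varepsilon+o(1)$ uniformly in $M$ and $p$, and $\varepsilon$ is arbitrary. ∎

## C. The limit $q\to0$ at fixed cache size

For $m\in S$, let $\sigma_m(S)$ be the probability that $m$ is the oldest member of $S$ when the ages are independent and stationary.

**Lemma 9.** *Fix $F$, $C$ and $p$. Every limit point $\pi$ of the stationary law of $S$, as $q\to0$, satisfies*
$$p_m\,\pi(m\notin S)=\sum_{S\ni m}\pi(S)\,(1-p(S))\,\sigma_m(S).\tag{19}$$

*Proof.* By Lemma 6, the cached set seen by requests for any content $j$ also has limiting law $\pi$. The insertion rate of $m$, divided by $q$, thus tends to the left side of (19).

Consider a request for $j$ at time $0$. For fixed $\tau$, we have $S_{0-}=S_{-\tau}$ with probability tending to one as $q\to0$. Condition on all requests for $j$ and on the whole history up to $-\tau$. The ages at time $0$ of the other contents are then independent. By the key renewal theorem, their conditional laws converge in probability to the continuous stationary laws as $\tau\to\infty$. These conditional laws do not involve $q$.

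Let $q\to0$ and then $\tau\to\infty$. For $j\notin S$, the probability that the request sees the set $S$ with $m$ oldest tends to $\pi(S)\sigma_m(S)$. Multiplying by $p_j$ and summing, we find that the eviction rate of $m$, divided by $q$, tends to the right side of (19). The insertion and eviction rates are equal. ∎

*Proof of Proposition 1.* (a) If $\pi$ were concentrated on $S^*$, the left side of (19) would vanish for $m=1$, while the right side would be positive. As $S^*$ is the unique maximizer of $p(S)$, every limit point has positive loss.

(b) Take $C$ contents of popularity $a$ and $M-C$ of popularity $\eta a$. Every $\sigma_m(S)$ is at least some $c>0$ that depends only on $C$ and $\eta$. For $m\le C$, (19) gives $a\ge c(1-Ca)\pi(m\in S)$. Since $a\to0$ as $M\to\infty$, we have $\pi(m\in S)\le\eta$ for large $M$. The limiting hit probability is then at most $2\eta Ca$. ∎

*Proof of necessity in Theorem 4.2.* Suppose that (4) fails, so that $x_F=\infty$. Monotonicity of $\bar F$ gives
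$$\frac{\bar F(\gamma^2x)}{\bar F(x)}\le\frac{G(\gamma x)}{\gamma\,(G(x)-G(\gamma x))}.$$
Hence there are $\gamma>1$, $c>0$ and arbitrarily large $x$ with $G(\gamma x)\ge c\,G(x)$.

For such an $x$, take $C=\lfloor1/G(x)\rfloor$ and $a=1/((1+\gamma)C)$. Use $C$ popular contents of popularity $\gamma a$ and $C$ unpopular ones of popularity $a$. Let $Y$ count the absent popular contents.

Suppose that $Y\le C/2$. Under independent stationary ages, consider the event that some cached popular content has age above $x/a$ while no unpopular content does. Its probability is at least
$$\big(1-(1-c\,G(x))^{C/2}\big)\,(1-G(x))^C\ge c_1>0,$$
where $c_1$ does not depend on the large value of $x$. On this event the oldest cached content is popular.

We sum (19) over the popular contents, and use $1-p(S)\ge1/(1+\gamma)$ and Markov's inequality:
$$\gamma\,\frac{\mathbb E_\pi Y}{C}\ge c_1\,\pi(Y\le C/2)\ge c_1\Big(1-\frac{2\,\mathbb E_\pi Y}{C}\Big).$$
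Since $p(S^*)-p(S)=(\gamma-1)aY$, (16) yields
$$\liminf_{q\to0}\Delta\ge\frac{\gamma-1}{\gamma+1}\cdot\frac{c_1}{\gamma+2c_1}.$$
This holds for arbitrarily large $C$, so $\sup_{M,p}|\Delta|$ does not tend to zero as $L\to\infty$. ∎
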